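# On the optimal uniform approximation of bandlimited functions by frequency decompositions and deep ReLU networks

Claude

*Autonomous unpublished manuscript*

**Abstract:** Random sampling approximates a high-dimensional bandlimited function within $\epsilon$ by about $\epsilon^{-2}$ sinusoids. We study when this order is the true one. Let $R$ be the product of the Euclidean radii of the domain and the spectrum. For fixed $R$, we prove that $O(1/\epsilon)$ frequencies suffice in the uniform norm, with a constant independent of the dimension. In high dimension, no network of any depth or activation function has a smaller order of nodes. The optimal order changes to $R^2/\epsilon^2$ as $R$ passes from $\log(1/\epsilon)$ to $3\log(1/\epsilon)$. For ultrawide bandwidth, the number of frequencies has exact order $d\log R/\epsilon^2$, and arbitrary ridge functions do no better than sinusoids.

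**Keywords:** bandlimited functions; frequency decomposition; deep ReLU networks; dimension-free rates; lower bounds

**Mathematics Subject Classification:** 41A30, 41A46, 41A63

## 1. Introduction

Since the work of Barron [3], the usual route around the curse of dimensionality has been to sample the Fourier representation. An error $\epsilon$ then costs about $\epsilon^{-2}$ terms. For bandlimited functions and deep ReLU networks, this was done in mean square in [5, 12], and in the uniform norm by Chen and Liu [4]. They showed that if $\hat f$ is supported in $[-M,M]^d$ and $\|\hat f\|_1\le1$, then on a set of $\ell_1$-radius $C_D$ the function $f$ is within $\epsilon$ of a sum of
$$O\big(d\,\epsilon^{-2}\log(C_DM+\log(1/\epsilon))\log^2(1/\epsilon)\big)$$
sinusoids. Each sinusoid is then replaced by a small deep network.

Faster rates are known for related classes in fixed dimension [6, 11, 15], but the gain deteriorates as $d$ grows. For positive definite kernels, discrepancy methods give about $\sqrt d/\epsilon$ terms [13], which is no better than sampling once $d\ge\epsilon^{-2}$. Lower bounds such as those of [10] restrict the depth. We show that the true complexity has three regimes, and that sampling loses a full power of $\epsilon$ in the first.

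Let $D$ be the Euclidean unit ball of $\mathbb R^d$. Let $\mathcal B(d,R)$ consist of the real functions
$$f(x)=\int_{|w|\le R}e^{iw\cdot x}\,d\nu(w),\qquad \|\nu\|\le1,$$
where $\|\nu\|$ is the total variation. Requiring $\nu$ to have a density gives a uniformly dense subclass. The letters $c,C$ denote positive absolute constants, and logarithms are natural. The new decomposition is the following.

**Lemma 1.1.** *Let $R\ge2$, $0<\epsilon<1$ and $f\in\mathcal B(d,R)$. There are frequencies $|w_j|\le R$ and real numbers $a_j,b_j$ such that*
$$\sup_{x\in D}\Big|f(x)-\sum_{j=1}^la_j\cos(w_j\cdot x+b_j)\Big|\le\epsilon,\qquad l\le \frac{CR^{3/2}e^R}{\epsilon}.$$

A *node* of a network applies an activation function to an affine combination of the inputs and earlier nodes. The output is an affine combination of nodes. Consider the task of approximating every $f\in\mathcal B(d,R)$ within $\epsilon$ on $D$, and define:

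- $l$, the least number of frequencies that suffices;
- $N$, the least number of ReLU nodes that suffices;
- $g$, the least number of linear forms such that some function of these forms suffices.

A network with $n$ nodes depends on at most $n$ linear forms. Hence $g\le\min(l,N)$, and a lower bound for $g$ holds for every depth, activation function and weight precision.

**Theorem 1.2.** *Let $R\ge2$ and $0<\epsilon<c$, and put*
$$\Phi=\min\Big\{\frac{R^{3/2}e^R}{\epsilon},\ \frac{R^2}{\epsilon^2},\ \frac{d\log R}{\epsilon^2}\Big\},\qquad L=\log R+\log^2\frac1\epsilon .$$
*For every $d$ we have $l\le C\Phi$ and $N\le C\Phi L$, with networks of at most $CL$ layers. Conversely:*

*(a) If $R\le\frac12\log(1/\epsilon)$ and $d\ge e^R/\epsilon$, then*
$$g\ge cR^{-1/2}e^{(1-\kappa)R}/\epsilon,\qquad\text{where }\kappa=\min\{3/4,\,C\epsilon^{1/R}\}.$$

*(b) If $R\ge3\log(1/\epsilon)$ and $d\ge R^2/\epsilon^2$, then $g\ge cR^2/\epsilon^2$.*

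*(c) If $d\ge2$ and $\log R\ge C\log^2(d/\epsilon)$, then some $f\in\mathcal B(d,R)$ is at distance more than $\epsilon$ from every sum of at most $cd\log R/\epsilon^2$ continuous ridge functions $\phi_j(u_j\cdot x)$.*

Thus the optimal dimension-free exponent of $1/\epsilon$ is $1$ for fixed bandwidth, both for frequencies and for nodes. It stays below $2$ when $R\le(1-\delta)\log(1/\epsilon)$ with $\delta>0$ fixed. Sampling is optimal once $R\ge3\log(1/\epsilon)$.

Part (c) also applies to the spectrum $[-M,M]^d$ and the domain $[-1,1]^d$, by comparison with inscribed and circumscribed balls. For ultrawide bandwidth, it identifies $d\log M/\epsilon^2$ as the exact order in the main lemma of [4]. The factor $d\log M$ separating that order from the mean-square bound is therefore necessary. For sums of sinusoids, Alon's rank bound [1] yields this up to a factor $\log(1/\epsilon)$. Part (c) removes the loss and allows arbitrary ridge functions.

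Combining the first two regimes settles the dimension-free uniform rate for spectral Barron classes.

**Corollary 1.3.** *Fix $s\ge1$. Take the supremum over all $d$ and all real $f=\int e^{iw\cdot x}d\nu$ with $\int(1+|w|)^s\,d|\nu|\le1$. The best uniform error on $D$ with $n$ sinusoids then has exact order*
$$n^{-1/2}(\log n)^{1-s}.$$
*The lower bound holds for all networks with $n$ nodes.*

The last two upper bounds in $\Phi$ are standard sampling estimates [2, 16]. Lemma 1.1 and the lower bounds are the contributions of this note.

## 2. Proof of Lemma 1.1 and the upper bounds

We first sample, as in Maurey's argument [14], and then remove the peaks of the error one at a time, as in greedy tensor approximation [7]. Each stage gains a factor $n^{-1/2}$. The same mechanism underlies the $O(1/n)$ bound on the Frank–Wolfe duality gap [8].

**Lemma 2.1.** *Let $\mathcal A$ be a subset of the unit ball of a real Hilbert space. Let $T=\int_{\mathcal A}A\,d\rho(A)$, where $\rho$ is a signed measure with $\|\rho\|\le1$. For each $n\ge1$ there is $T'=\sum_{j\le2n}a_jA_j$, with $A_j\in\mathcal A$ and $\sum|a_j|\le2$, such that*
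$$\sup_{A\in\mathcal A}|\langle T-T',A\rangle|\le1/n .$$

*Proof.* Sampling $n$ atoms from $|\rho|/\|\rho\|$ gives an $n$-term sum $T_0$ with absolute coefficient sum at most $1$ and $\|T-T_0\|^2\le1/n$.

As long as some $A\in\mathcal A$ has $a=\langle T-T_k,A\rangle$ with $|a|>1/n$, put $T_{k+1}=T_k+aA$. This lowers $\|T-T_k\|^2$ by at least $a^2$. The added coefficients therefore satisfy $\sum a^2\le1/n$. So there are at most $n$ steps, and $\sum|a|\le n\sum a^2\le1$. □

The lemma needs the same set of atoms and test vectors. We arrange this separately in each degree.

*Proof of Lemma 1.1.* Expanding the exponential gives
$$f(x)=\sum_{t\ge0}c_t\langle T_t,x^{\otimes t}\rangle,\qquad c_t=\frac{R^t}{t!},\qquad T_t=\int(w/R)^{\otimes t}\,\Re(i^t\,d\nu).$$
Put
$$S=\sum_{t\ge0}\sqrt{(t+1)c_t},\qquad p_t=\frac{4S}{\epsilon}\sqrt{\frac{c_t}{t+1}},\qquad n_t=\lfloor p_t\rfloor .$$
If $n_t\ge1$, apply Lemma 2.1 to $T_t$ with $n=n_t$ and $\mathcal A=\{u^{\otimes t}:u\in D\}$. Otherwise replace $T_t$ by $0$. In both cases the error in degree $t$ is at most $2c_t/p_t$, and these errors sum to $\epsilon/2$. Hence $f$ is within $\epsilon/2$ of a finite sum
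$$P(x)=\sum_t\sum_{j\le2n_t}a_{tj}(u_{tj}\cdot x)^t,\qquad u_{tj}\in D, \tag{2.1}$$
with
$$\sum|a_{tj}|\le2e^R,\qquad\sum_t2n_t(t+1)\le8S^2/\epsilon . \tag{2.2}$$

Let $\omega_t=1+(t-R)^2/R$. The Cauchy–Schwarz inequality and the moments of the Poisson distribution give
$$S^2\le\Big(\sum_t\omega_t^{-1}\Big)\Big(\sum_t(t+1)c_t\omega_t\Big)\le C\sqrt R\,(2R+3)e^R .$$
Finally, uniformly on $D$,
$$(u\cdot x)^t=\lim_{\eta\to0}\Re\Big(\frac{e^{i\eta u\cdot x}-1}{i\eta}\Big)^t .$$
The expression under the limit has $t+1$ frequencies, all of norm at most $R$ when $\eta$ is small. Substituting it in (2.1) proves the lemma. □

Unlike in [4], the coefficients of the sinusoids may be large. For networks we use (2.1) directly, and its coefficients are bounded by (2.2).

**The sampling bounds.** Suppose $f(x)=\mathbb E\,\phi(u\cdot x)$, where $u\in D$ is random and the random function $\phi$ has supremum and Lipschitz constant at most $K$. Symmetrization and the contraction principle [9, Lemma 6.3 and Theorem 4.12] bound the expected uniform error of an $n$-sample average by
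$$\frac{CK}{n}\Big(\sqrt n+\mathbb E\Big|\sum_{j\le n}\pm u_j\Big|\Big)\le\frac{CK}{\sqrt n}, \tag{2.3}$$
where the signs are independent. Writing $f(x)=\|\nu\|\,\mathbb E\cos(w\cdot x+b)$ gives $l\le CR^2/\epsilon^2$.

Alternatively, the functions $(w,b)\mapsto\cos(w\cdot x+b)$, $x\in D$, have uniform $\delta$-covering number at most $(3R/\delta)^d$. Dudley's entropy bound [9] then gives the error
$$\frac C{\sqrt n}\int_0^1\sqrt{d\log(3R/\delta)}\,d\delta\le C\sqrt{\frac{d\log R}{n}} .$$
Together with Lemma 1.1, this proves $l\le C\Phi$.

**The networks.** By [17], multiplication on a fixed bounded square can be approximated within $\delta$ by $O(\log(1/\delta))$ ReLU nodes. Hence $s^t$ on $[-1,1]$ needs $O(t\log(t/\delta))$ nodes.

Suppose the first term of $\Phi$ is the minimum. Then $R\le2\log(1/\epsilon)$, and $n_t\ge1$ forces $t\le C\log(1/\epsilon)$. Approximate each power in (2.1) within $\delta=\epsilon e^{-R}/4$. By (2.2), this uses $C\Phi\log(1/\epsilon)$ nodes and $C\log^2(1/\epsilon)$ layers.

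Otherwise use a sampled sum, whose absolute coefficient sum is at most $1$. For each cosine, $O(\log R)$ reflections reduce the argument to $[0,\pi]$. A Taylor polynomial then costs $O(\log^2(1/\epsilon))$ nodes. This proves the upper bounds in Theorem 1.2.

## 3. Proof of Theorem 1.2(a), (b) and Corollary 1.3

A function of few linear forms is constant along a large subspace. We construct bandlimited functions whose gradients have a large projection onto every such subspace.

**Lemma 3.1.** *Let $(u,Y)$ be a finitely supported random pair of vectors, with $Y\in\mathbb R^r$ and $\mathbb E\,YY^T=I$. Put*
$$f(y,z)=\mathbb E\sin(u\cdot y+Y\cdot z+\varphi),\qquad G(y)=\nabla_zf(y,0).$$
*Suppose the average of $G(y)G(y)^T$ over a finite set $\mathcal Y$ is $\lambda^2I$, and let $0<\tau\le\lambda\sqrt r$. Then every function $h$ of at most $r/2$ linear forms satisfies*
$$\sup_{y\in\mathcal Y,\ |z|\le\tau}|f-h|>\tau\lambda\sqrt r/10 .$$

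*Proof.* The vectors $z$ for which all the forms vanish at $(0,z)$ make up a subspace of dimension at least $r/2$. Let $Q$ be the orthogonal projection onto it. The average of $|QG(y)|^2$ is $\lambda^2\operatorname{tr}Q$, so some $y$ has $|QG(y)|\ge\lambda\sqrt{r/2}$.

Take $z=\tau QG(y)/|QG(y)|$. Then $h(y,z)=h(y,0)$. Since $\mathbb E(Y\cdot z)^2=\tau^2$, Taylor's formula gives
$$f(y,z)-f(y,0)\ge\tau\lambda\sqrt{r/2}-\tau^2/2>\tau\lambda\sqrt r/5 .\qquad\square$$

Let $u$ be uniform on $\{\pm1\}^q$, and write $u_S=\prod_{i\in S}u_i$. For a family $\mathcal S$ of $r$ subsets of $\{1,\dots,q\}$, take
$$Y=(u_S)_{S\in\mathcal S},\qquad\varphi=\pi/4,\qquad\mathcal Y=\{\theta\xi:\xi\in\{\pm1\}^q\}.$$
Independence gives
$$\mathbb E\,u_Se^{i\theta u\cdot\xi}=i^{|S|}\xi_S\sin^{|S|}\theta\,\cos^{q-|S|}\theta .$$
The functions $\xi_S$ are orthonormal. So Lemma 3.1 applies whenever
$$\lambda=2^{-1/2}\sin^{|S|}\theta\,\cos^{q-|S|}\theta$$
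is the same for all $S\in\mathcal S$.

Put $R_1=|u||y|=q\theta$ and $R_2=|Y|\tau=\sqrt r\,\tau$. Rescale the two blocks of variables to have radii $\sqrt{R_1/R}$ and $\sqrt{R_2/R}$. The corresponding frequency blocks then have norms $\sqrt{R_1R}$ and $\sqrt{R_2R}$. If $R_1+R_2\le R$, the points lie in $D$ and the frequencies have norm at most $R$. Consequently $g>r/2$, provided that
$$q\theta+R_2\le R,\qquad R_2\le\lambda r,\qquad R_2\lambda\ge10\epsilon,\qquad d\ge q+r. \tag{3.1}$$

*Proof of (b).* Take $\theta=\pi/4$ and let $\mathcal S$ contain all subsets. Then $r=2^q$ and $\lambda=(2r)^{-1/2}$. Choose $q$ with $r\le(R/(100\epsilon))^2<2r$, and put $R_2=R/5$.

The last three conditions in (3.1) hold for small $\epsilon$. Since $R\ge3\log(1/\epsilon)$ is large,
$$q\theta\le\frac{\pi}{2\log2}\log\frac R\epsilon\le2.27\Big(\frac R3+\log R\Big)\le\frac{4R}5 .$$
This is the first condition, so $g>r/2\ge cR^2/\epsilon^2$. □

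*Proof of (a).* Put $t=\lfloor R\rfloor-1$ and $R_2=1/4$. For $q\ge4t$, take $\theta=t/q$ and let $\mathcal S$ contain all subsets of size $t$. Write $\lambda_q$ for the resulting $\lambda$. Since $\theta\le1/4$, we have $\sin\theta\ge\theta e^{-\theta^2}$, $\cos\theta\ge e^{-\theta^2}$ and $1-\theta\ge e^{-2\theta}$. With Stirling's formula, these give
$$\theta^te^{-t\theta}\le\sqrt2\,\lambda_q\le\theta^t,\qquad\frac{e^{t-2t\theta}}{e\sqrt t}\,\theta^{-t}\le r=\binom qt\le e^t\theta^{-t}. \tag{3.2}$$
In particular $\lambda_qr\ge e^{t/4}/(4\sqrt t)\ge1/4$.

The hypothesis $R\le\frac12\log(1/\epsilon)$ gives $\lambda_{4t}\ge40\epsilon$ for small $\epsilon$. Choose the largest $q$ with $\lambda_q\ge40\epsilon$. Then $q+r\le2r\le e^R/\epsilon$, so (3.1) holds.

Applying (3.2) to $q+1$, where $\lambda_{q+1}<40\epsilon$, gives $\theta^t\le80\epsilon e^{t\theta}$. Hence $\theta\le C\epsilon^{1/R}$ and
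$$r\ge\frac{c\,e^{(1-3\theta)t}}{\sqrt t\,\epsilon}.$$
This proves (a). □

*Proof of Corollary 1.3.* Split $\nu$ at $R_0=\frac14\log n$. By Lemma 1.1, the low frequencies are approximated by $n/2$ terms with error $CR_0^{3/2}n^{-3/4}$.

For the high frequencies, sample proportionally to $|w|\,d|\nu|$. This measure has mass at most $R_0^{1-s}$. The atoms $|w|^{-1}\cos(w\cdot x+b)$ have supremum and Lipschitz constant at most $1$. So (2.3) gives the error $CR_0^{1-s}n^{-1/2}$.

For the lower bound, apply (b) with $R=2\log n$ and $\epsilon=c'R/\sqrt n$, where $c'$ is small, and divide the resulting function by $(1+R)^s$. □

**Remark 3.2.** The gain in Lemma 1.1 depends on the geometry. Consider the extremal setting of [4]: frequencies in $[-1,1]^d$ and an $\ell_1$-ball of radius $\rho=2\pi C_DM\ge\pi$. Here the exponent $2$ is necessary even for fixed $\rho$.

Indeed, let $Y$ be the vector of all $r=2^q$ Walsh characters. In Lemma 3.1 take $u=Y$, $\varphi=-\pi/2$ and $\mathcal Y=\{\frac\pi2e_S\}$, where the $e_S$ are the coordinate vectors of $\mathbb R^r$. Then $G(\frac\pi2e_S)=e_S$ and $\lambda=r^{-1/2}$. With $\tau=10\epsilon$, the points used have $\ell_1$-norm at most $\pi/2+10\epsilon\sqrt r$. So every network needs $c\rho^2/\epsilon^2$ nodes when $d\ge\rho^2/\epsilon^2$. Conversely, (2.3) with the $\ell_\infty$ norm of the signed sum shows that $C\rho^2\log(2d)/\epsilon^2$ frequencies suffice.

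## 4. Proof of Theorem 1.2(c)

We construct a signed density that annihilates the given ridge functions and still correlates with $f$. It comes from a Riesz product [18] on a torus. Integrals over tori are normalized to have total mass $1$.

**Lemma 4.1.** *Let $k\ge1$ and $K\ge4$ be integers, and put $m=kK^2$. There are an integer $H\le\exp(C\log^2m)$ and a real trigonometric polynomial $F$ on $\mathbb T^{k+1}$, with $\sum|\hat F|=1$ and spectrum in*
$$\Gamma=(\{0,\pm1\}^k\setminus\{0\})\times\{-H,\dots,H\},$$
*with the following property. If $B\subset\Gamma$ is a union of at most $m/2$ pairs $\pm\gamma$, then some real trigonometric polynomial $\Lambda$ with spectrum in $\Gamma\setminus B$ satisfies*
$$\Lambda\ge-2,\qquad|\hat\Lambda|\le1,\qquad\int F\Lambda\ge\frac1{20K}.$$

*Proof.* Put $s=\lceil4\log_2m\rceil$, $t=30s$ and $V=(2m+1)^{2t}$. Choose $v_1,\dots,v_m\in\{1,\dots,V\}$ so that
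$$\sigma\cdot v\ne0\quad\text{for all }\sigma\in\mathbb Z^m\text{ with }0<\|\sigma\|_1\le2t. \tag{4.1}$$
They can be chosen successively, since there are fewer than $V$ such $\sigma$ and each excludes at most one value at one step. Partition $\{1,\dots,m\}$ into blocks $I_1,\dots,I_k$ of size $K^2$, and set
$$F(z,y)=\frac1m\sum_{i=1}^k\cos z_i\sum_{j\in I_i}\cos(v_jy).$$

For each pair $\pm(\alpha,b)$ in $B$, condition (4.1) allows at most one $\sigma$ with $\|\sigma\|_1\le t$ and $\sigma\cdot v=b$. If it exists and is nonzero, delete one index in its support. Let $J$ be the set of remaining indices, so $|J|\ge m/2$.

Call an integer *unreachable* if it is not $\sigma\cdot v$ for any nonzero $\sigma$ supported in $J$ with $\|\sigma\|_1\le t$. The last coordinates of the elements of $B$ are unreachable. So are $\pm v_j$ for $j\notin J$. Define
$$X_i(y)=\frac1K\sum_{j\in I_i\cap J}\cos(v_jy),\qquad\Lambda_0(z,y)=\prod_{i=1}^k\big(1+\cos z_i\,\sin X_i(y)\big).$$
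Then $\Lambda_0\ge0$, and its integral in $z$ equals $1$ for every $y$.

We claim that, for unreachable $b$ and $1\le|S|\le s$,
$$\Big|\int e^{-iby}\prod_{p\in S}\sin X_p(y)\,dy\Big|\le m^{-4}. \tag{4.2}$$
Expand the product in the $X_p$ to total degree $t-1$. Every monomial has odd degree in each $X_p$ with $p\in S$. Its frequencies are therefore of the form $\sigma\cdot v$, with $\sigma$ nonzero, supported in $J$, and $\|\sigma\|_1<t$. So the Taylor polynomial contributes nothing to (4.2).

The product is an average of unimodular multiples of $e^{iX}$, where $X=\sum_{p\in S}\pm X_p$. By (4.1), the moments of $X$ up to order $t$ are the same as if the phases $v_jy$ were independent. Comparison with Gaussian moments gives $\int X^t\le(ts)^{t/2}$. The remainder thus contributes at most
$$(ts)^{t/2}/t!\le(e/\sqrt{30})^t\le m^{-4},$$
which proves (4.2).

For $(\alpha,b)\in\Gamma$ and $S=\operatorname{supp}\alpha$, the coefficient $\hat\Lambda_0(\alpha,b)$ is $2^{-|S|}$ times the integral in (4.2). It is therefore at most $m^{-4}$ in modulus on $B$, whether $|S|\le s$ or $|S|>s$.

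Next, $\int X_i^2=|I_i\cap J|/(2K^2)\le1/2$ and $\int X_i^4\le3(\int X_i^2)^2$. Since $x\sin x\ge x^2-x^4/6$, we get $\int X_i\sin X_i\ge\frac34\int X_i^2$. Using (4.2) for the deleted indices,
$$\int F\Lambda_0\ge\frac K{2m}\sum_i\int X_i\sin X_i-m^{-4}\ge\frac3{32K}-m^{-4}.$$

Convolve $\Lambda_0$ in $y$ with the Fejér kernel of order $H=m^4V$. This preserves positivity, increases no coefficient in modulus, and changes $\int F\Lambda_0$ by at most $m^{-4}$. Subtract the constant $1$, which leaves the integral against $F$ unchanged. Finally, delete the coefficients on $B$, which changes the function by at most $m^{-3}$. The result is the required $\Lambda$. □

*Proof of (c).* Apply Lemma 4.1 with
$$K=\lfloor1/(201\epsilon)\rfloor,\qquad k=\lfloor d\log R/300\rfloor .$$
Then $m\ge cd\log R/\epsilon^2$. If the constant in the hypothesis of (c) is large enough, we have
$$mdH\le R^{1/2000},\qquad|\Gamma|\le R^{d/100},\qquad|\gamma|\le\Delta:=R^{1/8}\quad(\gamma\in\Gamma).$$

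**Step 1: Embedding the spectrum.** Let $A$ be a $(k+1)\times d$ matrix with independent centered Gaussian entries of variance $R$. Put $w_\gamma=A^T\gamma$. With positive probability, the following hold:

1. $|w_\gamma|\le R$ for all $\gamma\in\Gamma$.
2. $|w_\gamma-w_{\gamma'}|\ge\Delta$ for distinct $\gamma,\gamma'\in\Gamma\cup\{0\}$.
3. Every line through $0$ is within distance $\Delta$ of at most one pair $\pm w_\gamma$.

The first holds whenever $\|A\|_F^2\le2(k+1)dR$, which has probability at least $1/2$. For a given pair, the second fails with probability at most $(\Delta/\sqrt R)^d$.

For the third, note that proportional elements of $\Gamma$ agree up to sign. If two vectors are within $\Delta$ of the same line through $0$, then one is within $2\Delta$ of the span of the other. For nonproportional integer vectors we have $\operatorname{dist}(\gamma',\mathbb R\gamma)\ge1/|\gamma|$. So, given $w_\gamma$, the component of $w_{\gamma'}$ orthogonal to $w_\gamma$ is a centered Gaussian in $d-1$ dimensions, with standard deviation at least $R^{3/8}$ per coordinate. It has norm at most $2\Delta$ with probability at most $(2R^{-1/4})^{d-1}\le R^{-d/10}$. A union bound over pairs proves the assertion.

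Fix such an $A$, and put $f(x)=F(Ax)\in\mathcal B(d,R)$.

**Step 2: A test density.** Let $h(x)=\sum_{j\le n}\phi_j(u_j\cdot x)$ with $|u_j|=1$ and $n\le m/2$. Let $B$ be the set of $\gamma$ for which $w_\gamma$ is within $\Delta$ of one of the lines $\mathbb Ru_j$. By property 3, Lemma 4.1 supplies a polynomial $\Lambda$ for this $B$.

Put $\eta=1/(2md^2)$. Let $\psi$ be the $2d$-fold convolution of the uniform density on $[-\eta,\eta]^d$. Let $\mu_j$ be the analogous $2d$-fold convolution inside $u_j^\perp$, in orthonormal coordinates. Each is supported in the ball of radius $1/m$ and has Fourier transform in $[0,1]$. Write
$$\chi(w)=\prod_{i=1}^d\Big(\frac{\sin\eta w_i}{\eta w_i}\Big)^2,\qquad\delta=R^{-0.12d}.$$
We have $\hat\psi\le\chi\le1$ and $\int\chi=(\pi/\eta)^d$. Since $2\sqrt d/(\eta\Delta)\le R^{-0.12}$ and $2d-2\ge d$,
$$\begin{aligned}\hat\psi(w)&\le\delta\chi(w)&&\text{if }|w|\ge\Delta/2,\\ \hat\mu_j(w)&\le\delta&&\text{if }\operatorname{dist}(w,\mathbb Ru_j)\ge\Delta/2.\end{aligned} \tag{4.3}$$

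Set $\Psi(x)=\psi(x)\Lambda(Ax)$. Using $|\Lambda|\le\Lambda+4$, property 2 and (4.3), we obtain
$$\|\Psi\|_1\le4+|\Gamma|\delta,\qquad\int f\Psi\ge\frac1{20K}-|\Gamma|\delta. \tag{4.4}$$

**Step 3: Exact annihilation.** With $\delta_0$ the point mass at the origin, define
$$\Psi'=\Psi*(\delta_0-\mu_1)*\dots*(\delta_0-\mu_n).$$
This is supported in $D$. Each $\phi_j(u_j\cdot x)$ is invariant under translations in $u_j^\perp$, so $\int h\Psi'=0$.

For $\gamma\in\Gamma\setminus B$ and any $w$, either $|w-w_\gamma|\ge\Delta/2$, or $w$ is at distance at least $\Delta/2$ from all the lines. In both cases (4.3) gives
$$\hat\psi(w-w_\gamma)\Big(1-\prod_j(1-\hat\mu_j(w))\Big)\le m\delta\,\chi(w-w_\gamma).$$
Fourier inversion and $|\hat\Lambda|\le1$ now yield
$$\|\Psi'-\Psi\|_\infty\le|\Gamma|\,m\delta\,(2\eta)^{-d}\le R^{-d/10}.$$
The volume of $D$ is less than $6$. Hence (4.4) gives $\|\Psi'\|_1\le5$ and $\int f\Psi'\ge1/(40K)$. Therefore
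$$\sup_D|f-h|\ge\frac{\int(f-h)\Psi'}{\|\Psi'\|_1}\ge\frac1{200K}>\epsilon .\qquad\square$$

## 5. Conclusions

On Euclidean balls, the uniform complexity of bandlimited functions has three regimes. At fixed bandwidth, the dimension-free order is $1/\epsilon$, the square root of the sampling bound. Beyond logarithmic bandwidth it is $R^2/\epsilon^2$. Both orders hold for frequencies and, up to logarithmic factors, for ReLU nodes at any sufficiently large depth. At ultrawide bandwidth, the order is $d\log R/\epsilon^2$ for frequencies and for arbitrary ridge functions.

Two questions are not settled here. One is the exact exponent when $R$ is a constant multiple of $\log(1/\epsilon)$ below the range of part (b). The other is the node count of general deep networks in dimensions smaller than those required in parts (a) and (b), since part (c) concerns only sums of ridge functions.

## References

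1. N. Alon, Perturbed identity matrices have high rank: proof and applications, *Combin. Probab. Comput.*, **18** (2009), 3–15.
2. F. Bach, Breaking the curse of dimensionality with convex neural networks, *J. Mach. Learn. Res.*, **18** (2017), 1–53.
3. A. R. Barron, Universal approximation bounds for superpositions of a sigmoidal function, *IEEE Trans. Inform. Theory*, **39** (1993), 930–945.
4. L. Chen, W. Liu, On the uniform approximation estimation of deep ReLU networks via frequency decomposition, *AIMS Math.*, **7** (2022), 19018–19025.
5. L. Chen, C. Wu, A note on the expressive power of deep rectified linear unit networks in high-dimensional spaces, *Math. Methods Appl. Sci.*, **42** (2019), 3400–3404.
6. R. A. DeVore, V. N. Temlyakov, Nonlinear approximation by trigonometric sums, *J. Fourier Anal. Appl.*, **2** (1995), 29–48.
7. W. Fernandez de la Vega, M. Karpinski, R. Kannan, S. Vempala, Tensor decomposition and approximation schemes for constraint satisfaction problems, *Proc. STOC*, 2005, 747–754.
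8. M. Jaggi, Revisiting Frank–Wolfe: projection-free sparse convex optimization, *Proc. ICML*, 2013, 427–435.
9. M. Ledoux, M. Talagrand, *Probability in Banach spaces*, Springer, 1991.
10. Y. Liao, P. Ming, H. Yu, Sharp uniform approximation for spectral Barron functions by deep neural networks, arXiv:2507.06789.
11. S. Ma, Y. Yang, Minimax rates for learning spectral Barron functions by deep ReLU neural networks, arXiv:2609.39020.
12. H. Montanelli, H. Yang, Q. Du, Deep ReLU networks overcome the curse of dimensionality for bandlimited functions, arXiv:1903.00735.
13. J. M. Phillips, W. M. Tai, Near-optimal coresets of kernel density estimates, *Discrete Comput. Geom.*, **63** (2020), 867–887.
14. G. Pisier, Remarques sur un résultat non publié de B. Maurey, *Séminaire Anal. Fonct. (Polytechnique)*, 1981, 1–12.
15. J. W. Siegel, J. Xu, Sharp bounds on the approximation rates, metric entropy, and n-widths of shallow neural networks, *Found. Comput. Math.*, **24** (2024), 481–537.
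16. B. K. Sriperumbudur, Z. Szabó, Optimal rates for random Fourier features, *Adv. Neural Inform. Process. Syst.*, **28** (2015).
17. D. Yarotsky, Error bounds for approximations with deep ReLU networks, *Neural Networks*, **94** (2017), 103–114.
18. A. Zygmund, *Trigonometric series*, 2nd ed., Cambridge University Press, 1959.
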